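# Max-stable fields determined by their λ-FMadogram, and inference from records that overlap only in pairs

Claude

*Autonomous unpublished manuscript*

**Condition 1.**

1. *The field $X=(X(s))$ is indexed by a subset of $\mathbb G$, where $\mathbb G=\mathbb R^d$ or $\mathbb Z^d$. Each $X(s)$ has a continuous distribution function $F_s$.*
2. *For every finite set $S$ of sites there is a stable tail dependence function $\ell_S$ such that*
$$\mathbb P\big(F_s(X(s))\le e^{-x_s},\ s\in S\big)=e^{-\ell_S(x)},\qquad x\in[0,\infty)^S .$$

We call $X$ a *max-stable field* and $\ell=(\ell_S)$ its *dependence structure*. The field is *stationary* if $\ell$ is translation invariant. Integrals over $\mathbb G$ and volumes $|B|$ refer to Lebesgue or counting measure.

**Definition 1** ([NGCD09])**.** *The λ-FMadogram of $X$ is*
$$\nu(s,s',\lambda)=\tfrac12\,\mathbb E\big|F_s^{\lambda}(X(s))-F_{s'}^{1-\lambda}(X(s'))\big|,\qquad 0<\lambda<1. \tag{1}$$

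From $|u-v|/2=u\vee v-(u+v)/2$ one gets
$$\nu(s,s',\lambda)=\frac{L}{1+L}-\frac{3}{2(1+\lambda)(2-\lambda)},\qquad L=\ell_{s,s'}\Big(\frac1\lambda,\frac1{1-\lambda}\Big). \tag{2}$$
So the madogram carries the same information as the bivariate copulas. The value $\lambda=1/2$ corresponds to the tail correlation $\chi(s,s')=2-\ell_{s,s'}(1,1)$. We call the field *continuous* if $\chi(s,s')\to1$ as $s'\to s$.

**Proposition 1** ([dH84], and uniqueness of the spectral measure)**.** *For a continuous max-stable field there are a σ-finite space $(\Omega,\mu)$ and a jointly measurable function $Z(s,\omega)\ge0$ such that $\int Z(s)\,d\mu=1$ and*
$$\ell_S(x)=\int\max_{s\in S}x_sZ(s)\,d\mu. \tag{3}$$
*In any such representation, $\ell_S$ determines $\int\psi\big((Z(s))_{s\in S}\big)d\mu$ for every Borel function $\psi\ge0$ that is homogeneous of degree one.*

In particular $\chi(s,s')=\int Z(s)\wedge Z(s')\,d\mu$. We write $P_s$ for the probability measure $Z(s)\mu$, and $E_s$ for its expectation.

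**Definition 2** ([Smi90], [dHP06])**.** *Let $f$ be a probability density on $\mathbb G$. The storm field with profile $f$ has dependence structure*
$$\ell^f_S(x)=\int_{\mathbb G}\max_{s\in S}x_sf(s-a)\,da. \tag{4}$$
*Its madogram and tail correlation are denoted by $\nu_f$ and $\chi_f$.*

The note [Note] studies the estimation of $\nu$ for two sites with incomplete records. The extension to a set $S$ of sites in [BDLT22] averages over the years in which all of $S$ is observed, and a large network may have no such year. This leads to our question: when does $\nu$ alone fix the joint law of the extremes at any number of sites, with no model assumed beyond max-stability? We prove the following.

- Let $f$ be positive on a centrally symmetric convex body (a box if $\mathbb G=\mathbb Z^d$), zero outside, and otherwise arbitrary. Then every max-stable field with madogram $\nu_f$, stationary or not, has dependence structure $\ell^f$ (Theorem 1).
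- The same holds among stationary fields on $\mathbb R^d$, $d\ge2$, for the log-concave profiles with homothetic level sets described in Condition 3. These include Smith's model. The result is the equality case of a sharp inequality (Theorem 2).
- The fields determined by their madogram form a dense $G_\delta$ subset of the continuous stationary max-stable fields on $\mathbb R^d$ (Theorem 3).
- If data are missing completely at random, $n$ shared years for each pair of stations give confidence intervals for $\ell_S$ that are valid for every max-stable law. For the lattice storms of Theorem 1, on a fixed network surrounding $S$, their length is $O(n^{-1/2})$. This holds even if three stations are never observed together (Theorem 4).

The closest published work concerns $\chi$. Strokorb, Ballani and Schlather [SBS15] recover a radial nonincreasing profile from $\chi$ when the field is already known to have that form, and they show that very different fields share the same $\chi$. Yuen, Stoev and Cooley [YSC20] bound joint risks by optimizing over all spectral measures with given extremal coefficients. We show that such bounds can collapse to a point once the whole curve $\lambda\mapsto\nu$ is used. We know of no published result that singles out a spatial storm model among all max-stable fields from its bivariate laws.

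We begin with storms of bounded extent.

**Condition 2.** *$K$ is a centrally symmetric convex body in $\mathbb R^d$, or a product of finite intervals in $\mathbb Z^d$. The density $f$ is positive almost everywhere on $K$ and vanishes outside $K$.*

The next lemma is the classical isodiametric inequality. It plays a similar part in the covariogram problem for symmetric bodies, see [Bia23].

**Lemma 1.** *Let $K$ be as in Condition 2. Let $B\subset\mathbb G$ be measurable, with $s-s'\in K-K$ for almost all $(s,s')\in B^2$. Then $|B|\le|K|$. If equality holds, $B$ is a translate of $K$ up to a null set.*

*Proof.* In $\mathbb Z^d$, each coordinate projection of $B$ has diameter at most that of the corresponding projection of $K$. Hence $B$ lies in a translate of $K$.

In $\mathbb R^d$, assume $K=-K$ and $|B|>0$. Since $2K$ is closed, any two density points of $B$ differ by an element of $2K$. Their closed convex hull $H$ therefore satisfies $H-H\subset2K$. By the Brunn–Minkowski inequality,
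$$|B|\le|H|\le\big|\tfrac12(H-H)\big|\le|K|.$$
In the case of equality, $-H$ is a translate of $H$. Then $H$ is a translate of $\frac12(H-H)=K$. □

**Theorem 1.** *Assume Condition 2. Let $S\subset\mathbb G$ be finite and put $W=S+(K-K)$. Every max-stable field on $W$ whose λ-FMadogram equals $\nu_f$ satisfies $\ell_S=\ell_S^f$. In particular, $\ell^f$ is the only dependence structure on $\mathbb G$ with madogram $\nu_f$.*

The proof uses the edge of the storm as a reference, as Chubb and Yellott [CY00] use the frame of a finite image. Its third step is a form of the pairwise sufficiency of Halmos and Savage [HS49].

*Proof.* The field is continuous because $\chi=\chi_f$. Take $Z$ as in Proposition 1. For $s,s'\in W$ and homogeneous $\psi\ge0$,
$$\int\psi(Z(s),Z(s'))\,d\mu=\int\psi\big(f(s-a),f(s'-a)\big)\,da. \tag{5}$$

*Step 1: the support of $Z$ is a translate of $K$.* Let $B(\omega)=\{s\in W:Z(s,\omega)>0\}$. With $\psi=\min$, (5) shows that $Z(s)Z(s')=0$ almost everywhere whenever $s-s'\notin K-K$. By Fubini's theorem, Lemma 1 applies to $B(\omega)$ for almost all $\omega$. Thus $|B|\le|K|$.

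With $\psi(y,y')=y1_{\{y'>0\}}$, (5) gives
$$P_s(s'\in B)=\int1_K(u+s'-s)f(u)\,du. \tag{6}$$
If $s\in S$, both sides vanish for $s'\notin W$, so (6) holds for all $s'\in\mathbb G$. Integrating in $s'$ gives $E_s|B|=|K|$.

Hence the set $\{|B|=|K|\}$ has full $P_s$-measure for each $s\in S$, and we may restrict $\mu$ to it. By Lemma 1, $B=\xi+K$ there, up to a null set. The vector $\xi(\omega)$ is measurable, being the difference of the barycentres of $B(\omega)$ and $K$.

*Step 2: the law of $\xi$.* Fix $s\in S$ and let $\pi$ be the law of $s-\xi$ under $P_s$. By (6),
$$\int1_K(u+h)\,\pi(du)=\int1_K(u+h)f(u)\,du\qquad\text{for almost all }h.$$
The Fourier transform of $1_K$ is real analytic and not identically zero, so it is nonzero on a dense set. Therefore $\pi(du)=f(u)\,du$. In other words, $\xi$ has density $a\mapsto f(s-a)$ under $P_s$.

*Step 3: the ratios of $Z$ are functions of $\xi$.* Let $s,s'\in S$, $p=f(s-\xi)$ and $q=f(s'-\xi)$. By Step 2, $Z(s)=0$ almost everywhere on $\{p=0\}$, and $Z(s')=0$ almost everywhere on $\{q=0\}$. Consequently
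$$\int_{\{pq>0\}}\Big[\big(\tfrac qp\big)^{1/4}\sqrt{Z(s)}-\big(\tfrac pq\big)^{1/4}\sqrt{Z(s')}\Big]^2d\mu
=E_s\sqrt{q/p}+E_{s'}\sqrt{p/q}-2\int\sqrt{Z(s)Z(s')}\,d\mu .$$
By Step 2 and (5), the two expectations and the last integral all equal $\int\sqrt{f(s-a)f(s'-a)}\,da$. The left side is thus zero, and
$$Z(s)f(s'-\xi)=Z(s')f(s-\xi)\qquad\mu\text{-almost everywhere}. \tag{7}$$

*Step 4: conclusion.* Put $b(a)=\max_{s\in S}x_sf(s-a)\big/\sum_{s\in S}f(s-a)$, with $0/0=0$. Summing (7) over $s'\in S$ gives $\max_sx_sZ(s)=b(\xi)\sum_{s'}Z(s')$. By Step 2,
$$\ell_S(x)=\sum_{s'\in S}E_{s'}b(\xi)=\int b(a)\sum_{s'\in S}f(s'-a)\,da=\ell^f_S(x).\qquad\square$$

**Remark 1.** Symmetry, positivity and the use of values $\lambda\ne1/2$ are all needed.

(a) Let $K\subset\mathbb R^d$ be a convex body without a centre of symmetry. The uniform profiles on $K$ and $-K$ both have
$$\ell_{0,h}(x,x')=x+x'-(x\wedge x')\,|K\cap(K+h)|/|K|.$$
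Suppose their dependence structures were equal. Taking $\psi=\min$ in Proposition 1, every finite subset of the interior of $K$ would lie in a translate of $-K$. By compactness so would $K$, which is impossible. Thus *all profiles positive exactly on a convex body $K$ are determined by their madogram if and only if $K$ is centrally symmetric.*

(b) The classical homometric sets $\{0,1,4,10,12,17\}$ and $\{0,1,8,11,13,17\}$ have the same differences, so the uniform profiles on them have the same madogram on $\mathbb Z$. Only the first contains a translate of $\{0,1,4\}$, so their trivariate laws differ.

(c) The spectral functions $Z(s;a,\tau)=1_{\{f(s-a)>\tau\}}$ on $\mathbb G\times(0,\infty)$ reproduce $\ell_S^f(1,\dots,1)$ for every $S$, as in [SBS15]. They define a different field unless $f$ is constant on $\{f>0\}$.

A storm that is positive everywhere has no edge. For such storms we use the madogram at short distances, together with the number $\int\chi(0,h)\,dh$. The first lemma is a version of the known representation of dissipative fields by random storms [DK17].

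**Lemma 2.** *Let $\ell$ be stationary and continuous on $\mathbb R^d$, with $\int\chi(0,h)\,dh<\infty$. Then there is a random probability density $G$ such that $\ell_S=\mathbb E\,\ell_S^G$ for all $S$.*

*Proof.* Consider $\Theta=Z(a+\cdot)/Z(a)$ under $P_a$. By Proposition 1 and stationarity, its finite-dimensional laws do not depend on $a$. It is continuous in probability, so local integrals of bounded continuous functions of $\Theta$ are limits of Riemann sums. Hence the joint law of finitely many values of $\Theta$ and of its class modulo null sets does not depend on $a$ either.

Call a function $z\ge0$ admissible if it is not almost everywhere zero and $|\{z>c\}|<\infty$ for all $c>0$. The function $E_a[\Theta(h)\wedge1]=\chi(0,h)$ is integrable and tends to $1$ at $0$. So $Z$ is admissible $P_a$-almost surely, for every $a$. For admissible $z$ put
$$c(z)=\sup\big\{c:\ |\{z>c\}|\ge\tfrac12\big(1\wedge|\{z>0\}|\big)\big\}\in(0,\infty),$$
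and let $k_z$ be the uniform density on $\{z>c(z)/2\}$. Put $k_z=0$ for other $z$. The map $z\mapsto k_z$ commutes with translations and is unchanged when $z$ is multiplied by a positive constant. Moreover $k_z$ vanishes where $z$ does. Therefore
$$\ell_S(x)=\int\!\!\int\max_sx_sZ(s)\,k_Z(a)\,d\mu\,da=E_0\int\max_sx_s\,k_\Theta(0)\Theta(s-a)\,da.$$
Let $\widetilde G=k_\Theta(0)\Theta$. Taking $S=\{0\}$ gives $E_0\int\widetilde G=1$. The density $G=\widetilde G/\int\widetilde G$, under the probability $(\int\widetilde G)P_0$, has the required property. □

**Lemma 3.** *Let $f\in W^{1,1}(\mathbb R^d)$ be a probability density and $G$ a random probability density. Suppose that $\mathbb E\,\ell^G$ has madogram $\nu_f$ at all sufficiently small lags. Then $G\in W^{1,1}$ almost surely, and for every Borel function $\Psi\ge0$,*
$$\mathbb E\int\Psi(\nabla G/G)\,G=\int\Psi(\nabla f/f)\,f. \tag{8}$$

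*Proof.* Fix $e\in\mathbb R^d$ and write $D_jg=j\,(g(\cdot+e/j)-g)$. For $c\ge0$ and large $j$, Proposition 1 gives
$$\mathbb E\int(|D_jG|-cG)_+=\int(|D_jf|-cf)_+ .$$
As $j\to\infty$, the right side tends to $\eta(c)=\int(|e\cdot\nabla f|-cf)_+$. Since $\nabla f=0$ almost everywhere on $\{f=0\}$, we have $\eta(c)\to0$ as $c\to\infty$.

By Fatou's lemma with $c=0$, the derivative of $G$ in direction $e$ is almost surely a finite measure. Split $D_jG$ into its truncation at $\pm cG$ and a remainder. The truncations are relatively weakly compact in $L^1$. Hence the singular part of the derivative has total variation at most $\liminf_j\int(|D_jG|-cG)_+$. Its expected total variation is thus at most $\eta(c)$ for every $c$, so it vanishes. Letting $e$ run through a basis gives $G\in W^{1,1}$.

Now draw a point $U$ from $G$. Then $D_jG(U)/G(U)\to e\cdot\nabla G(U)/G(U)$ in probability. By Proposition 1, for large $j$ the variable on the left has the same law as it would with $f$ in place of $G$. The Cramér–Wold theorem gives (8). □

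For a log-concave density $f$, the law of $-\nabla f/f$ under $f$ is its *moment measure*. Cordero-Erausquin and Klartag [CK15, Theorem 2] proved that it determines a continuous log-concave density up to translation. Such densities belong to $W^{1,1}$ by [CK15, Lemmas 3 and 4]. Lemma 3 with nonrandom $G$ therefore gives the following.

**Proposition 2.** *If two continuous log-concave profiles on $\mathbb R^d$ have the same λ-FMadogram at all sufficiently small lags, they are translates of each other.*

This compares log-concave storms only with one another. To exclude all other stationary fields, we restrict the shape of the level sets.

**Condition 3.** *$\mathbb G=\mathbb R^d$ with $d\ge2$, and $f(s)=\exp(-\varphi(\|s\|_K))$. Here $\varphi:[0,\infty)\to\mathbb R$ is convex and strictly increasing, $K$ is a convex body with $0$ in its interior, not necessarily symmetric, and $\|s\|_K=\inf\{r>0:s\in rK\}$.*

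An ellipsoid $K$ with quadratic $\varphi$ gives Smith's model [Smi90]. The $\ell^1$ ball with affine $\varphi$ gives the planar exponential model of [dHP06].

Rescaling $\varphi$, we assume $|K|=1$. Let $\varphi'$ be the right derivative, and let $h_K(p)=\max_{u\in K}p\cdot u$. For a density $g\in W^{1,1}$, $r>0$ and $c\ge0$, define
$$g^*(r)=\inf\{\tau\ge0:|\{g>\tau\}|\le r^d\},\qquad \Lambda_g(c)=\int\big(h_K(-\nabla g)-cg\big)_+,$$
$$\Gamma_g(r,c)=d\int_{(r,\infty)}x^{d-1}\big(-dg^*(x)-c\,g^*(x)\,dx\big).$$
The function $g^*$ is nonincreasing and right-continuous, with $d\int_0^\infty x^{d-1}g^*(x)\,dx=1$. We have $f^*=e^{-\varphi}$. The next lemma follows the method of convex symmetrization [AFTL97].

**Lemma 4.** *For all such $g$, $r$ and $c$,*
$$\Gamma_g(r,c)\le\int_{\{g<g^*(r)\}}\big(h_K(-\nabla g)-cg\big)\le\Lambda_g(c). \tag{9}$$
*Under Condition 3, $\Gamma_f(r,\varphi'(r))=\Lambda_f(\varphi'(r))$.*

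*Proof.* For a set $E$ of finite perimeter and finite volume, let $\mathrm{Per}_K(E)$ be the integral over its reduced boundary of $h_K$ evaluated at the outer normal. Wulff's inequality states that $\mathrm{Per}_K(E)\ge d\,|E|^{1-1/d}$ when $|K|=1$, see [FMP10]. Put $R(\tau)=|\{g>\tau\}|^{1/d}$. By the coarea formula,
$$\int_{\{g<g^*(r)\}}h_K(-\nabla g)=\int_0^{g^*(r)}\mathrm{Per}_K(\{g>\tau\})\,d\tau\ge d\int_0^{g^*(r)}R(\tau)^{d-1}d\tau .$$
Since $R(\tau)>x$ if and only if $g^*(x)>\tau$, the last integral equals $\int_{(r,\infty)}x^{d-1}(-dg^*(x))$. By equimeasurability, $\int_{\{g<g^*(r)\}}g\le d\int_r^\infty x^{d-1}g^*(x)\,dx$. This proves the first inequality, and the second is immediate.

Finally, $h_K(-\nabla f)=\varphi'(\|s\|_K)f$ almost everywhere, and $\varphi'$ is nondecreasing. So $\Gamma_f(r,\varphi'(r))$ and $\Lambda_f(\varphi'(r))$ both equal $d\int_r^\infty x^{d-1}(\varphi'(x)-\varphi'(r))e^{-\varphi(x)}dx$. □

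**Theorem 2.** *Assume Condition 3. Let $X$ be a stationary max-stable field on $\mathbb R^d$ whose λ-FMadogram equals $\nu_f$ at all sufficiently small lags. Then*
$$\int\chi(0,h)\,dh\ \ge\ \int\chi_f(0,h)\,dh, \tag{10}$$
*with equality if and only if $\ell=\ell^f$. In particular, $\ell^f$ is the only stationary dependence structure with madogram $\nu_f$.*

*Proof.* The right side of (10) is finite because $f$ decays exponentially, so we may assume that the left side is finite too. The field is continuous. Take $G$ from Lemma 2. By Lemma 3, $\mathbb E\Lambda_G(c)=\Lambda_f(c)$ for all $c\ge0$. Lemma 4 then gives
$$\mathbb E\,\Gamma_G(r,\varphi'(r))\le\mathbb E\,\Lambda_G(\varphi'(r))=\Gamma_f(r,\varphi'(r)),\qquad r>0. \tag{11}$$

*Step 1: a comparison principle.* Put
$$w(r)=r^{d-1}\big(\mathbb EG^*(r)-f^*(r)\big),\qquad M(r)=\int_r^\infty w(x)\,dx,\qquad D(r)=\int_r^\infty\frac{w(x)}x\,dx,$$
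and $V(r)=M(r)/r-D(r)$. Then $M(0)=0$, $V'(r)=-M(r)/r^2$ and $V(\infty)=0$. We claim that $V\ge0$.

Integration by parts gives
$$\frac1d\,\Gamma_g(r,c)=r^{d-1}g^*(r)+\int_r^\infty\Big(\frac{d-1}x-c\Big)x^{d-1}g^*(x)\,dx. \tag{12}$$
So (11) reads
$$w(r)+(d-1)D(r)-\varphi'(r)M(r)\le0. \tag{13}$$

By (9) and (12) with $c=0$, and since $d\ge2$, we have $\int_0^\infty|w(x)|\,dx/x<\infty$. Hence $D(0)$ is finite and $|M(r)|/r\le\int_0^r|w(x)|\,dx/x\to0$ as $r\to0$. If $D(0)$ were positive, (13) would keep $w$ below a negative constant near $0$, contradicting this integrability. Thus $V(0+)=-D(0)\ge0$.

Let $N(r)=r^{1-d}e^{\varphi(r)}M(r)$, which is locally absolutely continuous. By (13),
$$N'(r)\ge-(d-1)\,r^{1-d}e^{\varphi(r)}V(r)\qquad\text{almost everywhere}.$$
Suppose $V$ is negative somewhere, and take a maximal interval on which $V<0$. On it, $N$ is increasing. But $V$ tends to $0$ at both ends, so the interval contains points $r<r'$ with $V'(r)<0<V'(r')$. Then $N(r)>0>N(r')$, a contradiction. This proves the claim.

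*Step 2: the inequality.* For any density $g$,
$$\int\chi_g(0,h)\,dh=\int\!\!\int g(s)\wedge g(s')\,ds\,ds'=\int_0^\infty|\{g>\tau\}|^2d\tau=2d\int_0^\infty g^*(r)\,r^{2d-1}dr.$$
In particular $\int|w(r)|r^ddr<\infty$. Since $V(r)=\int_r^\infty w(x)(1/r-1/x)\,dx$, Fubini's theorem gives
$$\int(\chi-\chi_f)(0,h)\,dh=2d\int_0^\infty w(r)\,r^d\,dr=2d^2(d+1)\int_0^\infty V(r)\,r^d\,dr\ge0.$$

*Step 3: equality forces $G^*=f^*$.* Assume equality in (10). Then $V=0$, hence $M=0$, and $w=0$ by right-continuity. So (11) is an equality. By (9), almost every realization $g$ of $G$ satisfies
$$\Gamma_g(r,\varphi'(r))=\Lambda_g(\varphi'(r))\qquad\text{for all rational }r>0. \tag{14}$$
Fix such a $g$. By (9) and (14), each rational $r$ maximizes $\Gamma_g(\cdot,\varphi'(r))$. For rationals $r<r'$ this yields
$$\varphi'(r)\int_r^{r'}x^{d-1}g^*\,dx\le\int_{(r,r']}x^{d-1}(-dg^*)\le\varphi'(r')\int_r^{r'}x^{d-1}g^*\,dx.$$
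Summing over finer and finer partitions gives $-dg^*=\varphi'g^*\,dx$. Thus $g^*$ is a multiple of $e^{-\varphi}$, and $g^*=f^*$ by normalization.

*Step 4: $g$ is a translate of $f$.* Write $g=e^{-\varphi(\rho)}$ with $\rho:\mathbb R^d\to[0,\infty]$. By Step 3, $|\{\rho<r\}|=r^d$. By (14), the second inequality in (9) is an equality for rational $r$ and $c=\varphi'(r)$. So $h_K(-\nabla g)\le\varphi'(r)g$ almost everywhere on $\{\rho\le r\}$. By right-continuity of $\varphi'$,
$$h_K(-\nabla g)\le\varphi'(\rho)\,g\qquad\text{almost everywhere on }\{\rho<\infty\}.$$

The truncation $\rho_j=(\rho\vee j^{-1})\wedge j$ is a Lipschitz function of $g$, and the chain rule gives $h_K(\nabla\rho_j)\le1$ almost everywhere. Since $p\cdot u\le h_K(p)\|u\|_K$, the continuous version of $\rho_j$ satisfies $\rho_j(s+u)\le\rho_j(s)+\|u\|_K$. Letting $j\to\infty$, we obtain a finite Lipschitz version of $\rho$ with the same property.

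The sublevel sets of this Lipschitz function have finite volume, so they are bounded. Its infimum is $0$, so $\rho(a)=0$ for some $a$. Then $\rho(a+u)\le\|u\|_K$, that is, $g(a+\cdot)\ge f$. Both sides integrate to one, so they are equal. Hence $\ell=\mathbb E\,\ell^G=\ell^f$. □

We next show that determination by the madogram is typical in the sense of Baire. Let $\mathcal M$ be the set of continuous stationary dependence structures on $\mathbb R^d$, with the metric
$$\Delta(\ell,\ell')=\sum_{k\ge1}2^{-k}\sup\big\{|\ell_{s_1,\dots,s_k}(x)-\ell'_{s_1,\dots,s_k}(x)|:\ s_i\in[-k,k]^d,\ x\in[0,1]^k\big\}.$$
Limits of stable tail dependence functions are again such functions, and locally uniform limits preserve stationarity and continuity. So $\mathcal M$ is complete. By (3), for $x,x'\in[0,1]^k$,
$$|\ell_{s_1,\dots,s_k}(x)-\ell_{s'_1,\dots,s'_k}(x')|\le\sum_{i=1}^k\Big(|x_i-x_i'|+2\big(1-\chi(s_i,s_i')\big)\Big). \tag{15}$$
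Call $\ell\in\mathcal M$ *determined* if no other dependence structure on $\mathbb R^d$, stationary or not, has the same madogram.

**Theorem 3.** *The determined structures form a dense $G_\delta$ subset of $\mathcal M$.*

*Proof.* Let $e(\ell)$ be the supremum of $\Delta(\ell,\ell')$ over all $\ell'$ with the same madogram as $\ell$. Suppose that $\ell^j\to\ell$ and that $\tilde\ell^j$ has the madogram of $\ell^j$. By (15) and the Arzelà–Ascoli theorem, every subsequence of $(\tilde\ell^j)$ has a further subsequence converging for $\Delta$. The limit has the madogram of $\ell$. So $e$ is upper semicontinuous, and $\{e=0\}$ is a $G_\delta$ set.

By Theorem 1, it remains to approximate any $\ell\in\mathcal M$ by storms satisfying Condition 2. It suffices to do so for each fixed $k$, uniformly over sets $S$ of at most $k$ sites in $[-k,k]^d$ and over $x\in[0,1]^S$. Define $\ell^g$ by (4) for any nonnegative $g\in L^1$. Then $|\ell_S^g(x)-\ell_S^{g'}(x)|\le k\|g-g'\|_1$.

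Let $B_j=[0,j]^d$ and $z_\omega=j^{-d}Z(\cdot,\omega)1_{B_j}$. We have
$$\int\ell_S^{z_\omega}(x)\,d\mu=j^{-d}\int\Big(\int\max_sx_sZ(s-a)1_{B_j}(s-a)\,d\mu\Big)da.$$
The inner integral equals $\ell_S(x)$ if $S-a\subset B_j$. It vanishes if $S-a$ misses $B_j$, and it is always at most $k$. The whole expression is therefore $\ell_S(x)+O(1/j)$.

Approximate the integrable map $\omega\mapsto z_\omega\in L^1(B_j)$ by a simple function. This replaces the left side, up to an arbitrarily small error, by a finite sum $\sum_i\ell_S^{g_i}(x)$ with compactly supported $g_i\ge0$. Let $g$ be a sum of translates of the $g_i$ whose supports are more than $2k$ apart in the sup norm. Then $\ell_S^g=\sum_i\ell_S^{g_i}$, and $\int g$ is close to one. Add a small positive constant on a cube containing the support of $g$, and normalize. The resulting profile satisfies Condition 2 and gives the approximation. □

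We now turn to missing data.

**Condition 4.** *$W$ is a network of $m\ge2$ stations, and $X_1,\dots,X_T$ are independent copies of a max-stable field on $W$ with unknown margins. The value $X_t(s)$ is observed when $I_t(s)=1$. The array of indicators is independent of the $X_t$, and*
$$n=\min_{s\ne s'}\sum_{t=1}^TI_t(s)I_t(s')\ge1.$$

Probabilities below are conditional on the indicators. It is allowed that no year has more than two working stations. For each pair we use the estimator of [Note], whose margins are based on all available data, as in [Seg15].

**Definition 3.** *Let $\hat F_s$ be the empirical distribution function of the values observed at $s$. For $s\neq s'$ put*
$$\hat\nu(s,s',\lambda)=\frac{\sum_t\big|\hat F_s^\lambda(X_t(s))-\hat F_{s'}^{1-\lambda}(X_t(s'))\big|\,I_t(s)I_t(s')}{2\sum_tI_t(s)I_t(s')}.$$
*Fix $\beta\in(0,1)$ and let*
$$\delta_n=6\sqrt{\frac{\log(3m^2/\beta)}{2n}}.$$
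*Let $\mathcal C$ be the set of all stable tail dependence functions on $W$ whose madogram is uniformly within $\delta_n$ of $\hat\nu$. For $S\subset W$ and $x\in[0,1]^S$, let $\mathcal L_S(x)$ and $\mathcal U_S(x)$ be the infimum and supremum of $\ell'_S(x)$ over $\ell'\in\mathcal C$.*

By (2), these bounds are values of linear programs in the spectral measure, of the kind studied in [YSC20]. Their definition involves no storm model.

**Lemma 5.** *Under Condition 4, $\sup_{s\ne s',\lambda}|\hat\nu-\nu|\le\delta_n$ with probability at least $1-\beta$.*

*Proof.* Let $\varepsilon=\delta_n/6$ and $U_t(s)=F_s(X_t(s))$. Consider the $m$ functions $\hat F_s$, and the $m(m-1)$ empirical distribution functions of $U_t(s)$ over the years shared with another station $s'$. By the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90], each is uniformly within $\varepsilon$ of its target, except with probability at most $2e^{-2n\varepsilon^2}$.

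When all these bounds hold,
$$\big|\hat F_s^\lambda(X_t(s))-U_t(s)^\lambda\big|\le b_+(U_t(s))-b_-(U_t(s)),$$
where $b_+(u)=((u+\varepsilon)\wedge1)^\lambda$ and $b_-(u)=(u-\varepsilon)_+^\lambda$. These functions are monotone with values in $[0,1]$. Their averages over the shared years are thus within $\varepsilon$ of their integrals, and the integrals differ by at most $2\varepsilon$. Replacing both estimated margins by the true ones therefore changes $\hat\nu$ by at most $4\varepsilon$.

Fix a pair, and let $Y(\lambda)$ be the error of the estimator that uses the true margins. The summand $\frac12|u^\lambda-v^{1-\lambda}|$ is absolutely continuous in $\lambda$. Its derivative is bounded by $\frac12(|\log u|+|\log v|)$, which has $L^2$ norm at most $\sqrt2$. At $\lambda=0$ the summand has variance $1/48$. Hence
$$\mathbb E\sup_\lambda|Y(\lambda)|\le\mathbb E|Y(0)|+\int_0^1\mathbb E|Y'(\lambda)|\,d\lambda\le\frac{48^{-1/2}+\sqrt2}{\sqrt n}\le\frac32\,\varepsilon,$$
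where we used $2n\varepsilon^2\ge\log12$. The summands lie in $[0,\frac12]$. By the bounded differences inequality [McD89], $\sup_\lambda|Y|\le2\varepsilon$ except with probability at most $e^{-2n\varepsilon^2}$.

The exceptional probabilities add up to at most $3m^2e^{-2n\varepsilon^2}=\beta$. □

**Lemma 6.** *Let $W$ be finite, and let $\ell_W(x)=\sum_{k}\max_{s\in W}x_sb_k(s)$ be a stable tail dependence function with finitely many factors $b_k\ge0$ and madogram $\nu$. There is a constant $C$, depending only on $\ell_W$, with the following property. Every stable tail dependence function $\ell'$ on $W$ whose madogram is within $\delta$ of $\nu$ lies within $C\delta$, uniformly on $[0,1]^W$, of one whose madogram is exactly $\nu$.*

*Proof.* The constant $C$ may change from line to line. Let $Q$ be the finite set consisting of $0$ and all ratios $b_k(s')/b_k(s)$ with $b_k(s)>0$. Put
$$\psi(y,y')=y\wedge\min_{q\in Q}|y'-qy|.$$
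This function is continuous, homogeneous and piecewise linear. So it is a finite linear combination of $y$, $y'$ and functions $\max(y/\lambda,y'/(1-\lambda))$. At each fixed $\lambda$, the quantity $L$ in (2) is bounded and is a Lipschitz function of $\nu$. Since $\psi(b_k(s),b_k(s'))=0$, a spectral representation $Z'$ of $\ell'$ satisfies
$$\int\psi(Z'(s),Z'(s'))\,d\mu\le C\delta\qquad\text{for all }s,s'\in W.$$

For each $\omega$, choose a site $s$ where $Z'$ is largest, and replace each $Z'(s')$ by the nearest point of $Q\cdot Z'(s)$. As $0\in Q$, this moves $Z'(s')$ by exactly $\psi(Z'(s),Z'(s'))$. Hence $\ell'$ is within $C\delta$ of a function
$$\ell^{[\gamma]}(x)=\sum_{v\in Q^W}\gamma_v\max_sx_sv_s,\qquad\gamma_v\ge0.$$
The function $\ell_W$ is itself of this form.

The bivariate sections of the functions $\ell^{[\gamma]}$ are piecewise linear, with kinks on a fixed finite set of rays. Their equality with the sections of $\ell_W$ is therefore a finite linear system in $\gamma$. This system has a nonnegative solution, and our $\gamma$ satisfies it up to $C\delta$.

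Hoffman's theorem [Hof52] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. It gives an exact nonnegative solution $\gamma'$ within $C\delta$ of $\gamma$. The function $\ell^{[\gamma']}$ has the required properties. □

**Theorem 4.** *Under Condition 4, the following hold on an event of probability at least $1-\beta$.*

1. *Whatever the max-stable law, $\mathcal L_S(x)\le\ell_S(x)\le\mathcal U_S(x)$ for all $S\subset W$ and $x\in[0,1]^S$.*
2. *Suppose $\mathbb G=\mathbb Z^d$, $\ell=\ell^f$ with $f$ satisfying Condition 2, and $W\supset S+(K-K)$. Then, for a constant $C$ depending only on $f$ and $S$,*
$$\sup_{x\in[0,1]^S}\big(\mathcal U_S(x)-\mathcal L_S(x)\big)\le C\sqrt{\frac{\log(3m^2/\beta)}{n}}.$$
3. *Suppose $\mathbb G=\mathbb R^d$ and $\ell\in\mathcal M$ is determined, for instance $\ell=\ell^f$ under Condition 2. Consider increasing networks $W_j\supset S$ with dense union, with sizes $m_j$ and overlaps $n_j$ such that $\log(m_j)/n_j\to0$. There is a deterministic sequence $\eta_j\to0$ such that $\sup_x(\mathcal U_S(x)-\mathcal L_S(x))\le\eta_j$ on the event associated with $W_j$.*

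*Proof.* We work on the event of Lemma 5. There the true $\ell_W$ belongs to $\mathcal C$, which proves the first assertion. Moreover every $\ell'\in\mathcal C$ has a madogram within $2\delta_n$ of $\nu$.

For the second assertion, restrict $\ell'$ to $W_0=S+(K-K)$. The function $\ell^f_{W_0}$ has finitely many nonzero factors $f(\cdot-a)$. By Lemma 6, $\ell'$ is within $C\delta_n$ of a function $\ell''$ on $W_0$ with madogram $\nu_f$. By Theorem 1, $\ell''_S=\ell^f_S$.

For the third, let $\eta_j$ be twice the supremum of $|\ell'_S(x)-\ell_S(x)|$, taken over $x\in[0,1]^S$ and over all $\ell'$ on $W_j$ whose madogram is within $2\delta_{n_j}$ of $\nu$. Suppose $\eta_j$ does not tend to $0$. A diagonal extraction gives a dependence structure on $\bigcup_jW_j$ that has madogram $\nu$ and differs from $\ell$ on $S$. By (15) it extends continuously to $\mathbb R^d$, still with madogram $\nu$. This contradicts the assumption that $\ell$ is determined. □

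**Remark 2.** We do not know whether the uniqueness in Theorem 2 holds for every continuous log-concave profile; in that generality we have only Proposition 2. Theorem 3 is a topological statement and does not decide the question for a given family such as the Brown–Resnick fields. The constant in part 2 of Theorem 4 is not claimed to be uniform in $f$, and part 3 gives no rate.
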